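# The Privacy–Surplus Trade-off for Predictions of Independent Renewables within a Large Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual power plant (VPP) raises total surplus by giving consumers predictions of renewable output, but the subregions producing that output wish to keep it private. We ask how much surplus any provision scheme can create if no consumer may learn more than $\delta$ nats about any $k$ other subregions. We answer this for a trusted VPP with $L\to\infty$ subregions, independent bounded outputs, $k=o(L)$, and a piecewise linear price curve that scales with the VPP. The optimal normalized gain is a staircase in $\log\delta$. It can change only where $\delta$ has order $(k/L)^j$ for an integer $j$, and its levels are the values of one-dimensional Gaussian problems. For equal output variances, the transitions between levels are also determined. With a linear price, the whole gain is lost at the first transition. With a kink, every level is positive, including that of perfect privacy for fixed $k$. Letting $j\to\infty$ after $L\to\infty$, the $j$-th level is asymptotic to an explicit constant times $j^{-2}$, which is achieved by announcing a smoothed remainder of the total output. In the same limit, decentralized messages beat the best broadcast by an explicit factor.

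## Nomenclature

*A. Indices and Sets*

- $l,\mathcal L$: index and set of subregions (SRs).
- $i,\mathcal I_l$: index of consumers, and set of consumers in SR $l$.
- $r$: index of kinks of the price curve.

*B. Parameters*

- $L,I,n$: numbers of SRs, consumers per SR, and consumers; $n=IL$.
- $\overline w_l,\sigma_l^2$: mean and variance of the output $W_l$; $s^2=\sum_l\sigma_l^2$.
- $u,t$: utility coefficients.
- $f,a_r,\Delta_r$: normalized price curve, its kinks, and its slope changes.
- $k,\delta$: size of the protected groups, and permitted leakage.

*C. Decision Variables*

- $Y_i$: everything that consumer $i$ observes.
- $D_i,x_i$: its demand and normalized demand; $\bar x$ is the average of the $x_i$.
- $\tau_m$: prediction precision of order $m$.

## I. Introduction

Distributed renewable sources make electricity prices uncertain, and flexible consumers do better when they can anticipate renewable output. A VPP is well placed to supply this information. Chen, Li, Zhao and Wei [1] modeled the service and proved that it raises total surplus. Because subregions may be unwilling to share their data, they also proposed a decentralized algorithm, in which a consumer sees a local prediction and an aggregate message about the other subregions. They did not measure what that message reveals. This leaves a basic question: *how much of the surplus from predictions is compatible with a given level of subregional privacy?*

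Private disclosure has been studied in several settings. Private summation limits what is revealed beyond a sum [2], whereas here the sum itself may reveal too much. Signals independent of one protected variable were characterized in [3]. Signals independent of each sample of a dataset were optimized in [4], by linear programming for finite alphabets and with mutual information as the objective. In a monopoly market, Kuwahara and Mikami [5] showed that the latter constraint costs no welfare, since the seller can decode the signal with the buyers' reports. A price-taking consumer has no such reports.

Bounded independence is also relevant, because $k$ outputs keep their joint law after a perfectly private signal. Moment methods bound the effect of $k$-wise independence on majority [6]. The Hamming weight of $L$ bits that are $k$-wise uniform can be confined to a residue class modulo $m$ for $k$ up to order $L/m^2$ [7]. For symmetric distributions, perfect secrecy against small groups implies statistical secrecy against larger ones [8]. These works concern one or two distributions. A provision scheme must split the entire prior into admissible posteriors, and its value is determined in market equilibrium.

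This paper makes three contributions, under assumptions A1–A2 below and for $k=o(L)$.

1) **Model.** We extend the prediction precision of [1] to a sequence of higher-order precisions. As $L\to\infty$, a leakage bound becomes a bound on these precisions. This determines the levels of the privacy–surplus trade-off over all schemes. For equal variances it also determines the transitions between them.

2) **Algorithm.** An explicit randomized algorithm turns a suitable Gaussian signal into a scheme for the finite VPP. It approaches the optimal gain while meeting the leakage bound exactly, including $\delta=0$ for fixed $k$.

3) **Comparison.** For a price with kinks, we find the exact asymptotics of the deep levels, both for broadcast and for decentralized provision.

The market is that of [1], with two differences. We allow arbitrary signals and policies, and we retain the kinks of the price curve, while [1] works on one linear segment. Under strong privacy, all remaining value comes from these kinks. Compared with [4] and [5], we treat groups of subregions and positive leakage, and we identify the welfare lost. Modular signals are an established idea [4], [5], [7]. To our knowledge, the limit theorem, the asymptotic optimality of such signals for surplus, and the resulting constants are new.

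Section II formulates the problem and Section III introduces a Gaussian benchmark. Section IV gives the algorithm and the main theorems, and Section V works out an example. Proofs are in the Appendix.

## II. Problem Formulation

### A. Subregions and renewable outputs

Each of $L$ SRs has $I$ consumers and a renewable output $W_l$. The VPP is trusted and observes $W=(W_l)_{l\in\mathcal L}$. This corresponds to the large-$I$ approximation in [1], where averaged predictions recover $W_l$. As in the total surplus theorem of [1], prediction costs are not counted.

**A1:** The $W_l$ are independent, lie in a fixed bounded interval, and have variances bounded below by a fixed positive constant.

Put $X_l=(W_l-\overline w_l)/s$ and $S=\sum_lX_l$. Fix a constant $\kappa$ with $\sigma_l^2\le\kappa s^2/L$ for all $l$ and $L$. For equal variances we take $\kappa=1$.

### B. Market price and consumers' decisions

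The price is $\lambda(\sum_iD_i-\sum_lW_l)$, and each consumer has utility $U(D)=tD-uD^2/2$ with $u>0$. Consumer $i$ observes $Y_i$ and takes the price as given, so

$$t-uD_i=\mathbb E[\lambda\mid Y_i].\tag{1}$$

Total surplus is $TS=\sum_iU(D_i)-\int_0^{\sum_iD_i}\lambda(y-\sum_lW_l)\,dy$. Let $D^1$ be the common equilibrium demand without predictions, and let $d_0=nD^1-\sum_l\overline w_l$. Normalize by

$$D_i=D^1+\frac sn x_i,\qquad f(z)=\frac ns\big[\lambda(d_0)-\lambda(d_0-sz)\big].\tag{2}$$

**A2:** The coefficient $u$ and the function $f$ do not depend on $L$. Moreover, $f$ is nondecreasing and equals an affine function plus a finite sum $\sum_r\Delta_r(z-a_r)_+$ with distinct $a_r$.

A price segment of slope $\alpha$ gives $f$ the slope $IL\alpha$, which is the parameter $\zeta$ of [1]. Thus A2 fixes $\zeta$ on each segment and keeps each kink a fixed number of standard deviations from the operating point.

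Define $R(z,x)=\int_0^x[f(z)-f(z-y)]\,dy$. It is convex in $x$, and $0\le R(z,x)\le\|f'\|_\infty x^2/2$. The *gain* $G$ is $n/s^2$ times the increase of $\mathbb E[TS]$ over the case without predictions.

**Lemma 1.** For square-integrable policies $x_i(Y_i)$,

$$G=\mathbb E\Big[\bar x\,\big(f(S)-\mathbb Ef(S)\big)-R(S,\bar x)-\frac u{2n}\sum_ix_i^2\Big].\tag{3}$$

There is a unique square-integrable equilibrium, and it maximizes (3).

The proof is in Appendix A. This is the familiar team efficiency of competitive equilibrium [9].

### C. Private schemes: broadcast vs decentralized

A *scheme* is any conditional law of $(Y_1,\dots,Y_n)$ given $W$. The view $Y_i$ may contain local predictions and the transcript of an iterative algorithm. A scheme is a *broadcast* if all views coincide.

**Definition 1.** (Privacy) A scheme is $(k,\delta)$-*private* if

$$\mathrm{MI}(Y_i;W_A)\le\delta\quad\text{for all } l,\ i\in\mathcal I_l,\ A\subseteq\mathcal L\setminus\{l\},\ |A|\le k.$$

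Here $W_A=(W_{l'})_{l'\in A}$, and MI is mutual information in nats.

Let $G_L^{\rm d}(k,\delta)$ be the supremum of the equilibrium gain over all such schemes, and $G_L^{\rm b}(k,\delta)$ the supremum over broadcasts. A statement with superscript $\bullet$ applies to both.

**Remark:** The definition concerns what each consumer knows when deciding. It does not cover the pooling of different views, or inference from the price realized afterwards.

## III. Gaussian Benchmark with Higher-Order Precision

Let $Z$ be standard normal with density $\phi$. Let $H_m$ be the monic Hermite polynomials, so that $\mathbb EH_m(Z)^2=m!$.

**Definition 2.** (Precision of order $m$) For a signal $Y$ about $Z$,

$$\tau_m(Y)=\frac1{m!}\,\mathbb E\big[\mathbb E[H_m(Z)\mid Y]^2\big]\in[0,1].$$

If $Y$ is $Z$ plus independent Gaussian noise, then $\tau_1$ is the prediction precision of [1].

Let $\mathcal C_j(\tau)$ consist of the square-integrable random variables $x$, jointly distributed with $Z$, for which $\tau_m(x)=0$ for $1\le m<j$ and $\tau_j(x)\le\tau$. With $\tilde f=f-\mathbb Ef(Z)$, set

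$$\begin{aligned}J^{\rm b}(x)&=\mathbb E\big[x\tilde f(Z)-R(Z,x)-ux^2/2\big],\\ J^{\rm d}(x)&=\mathbb E\big[x\tilde f(Z)-R(Z,\mathbb E[x|Z])-ux^2/2\big],\\ V_j^\bullet(\tau)&=\sup\{J^\bullet(x):x\in\mathcal C_j(\tau)\}.\end{aligned}\tag{4}$$

In $J^{\rm d}$, the randomness of individual messages averages out before it affects the price. Note that $V_j^\bullet(0)=V_{j+1}^\bullet(1)$, and that $V_1^\bullet(1)$ is the value of complete information.

**Proposition 1.** If $f(z)=\zeta z$ and $0\le\tau\le1$, then

$$V_1^{\rm b}(\tau)=\frac{\zeta^2\tau}{2(u+\zeta)},\qquad V_1^{\rm d}(\tau)=\frac{\zeta^2\tau}{2(u+\zeta\tau)}.$$

If $f$ is not affine, then $V_j^\bullet(0)>0$ for every $j$.

The proof is in Appendix B. After normalization, the second formula is the surplus gain computed in [1, Appendix D] for a common precision $\tau$.

When $\tau_1=0$, a signal cannot change the expected total output. It can still describe the risk around that expectation.

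**Proposition 2.** If $f$ is convex or concave, then $V_1^{\rm b}(0)$ is attained by a function of $|Z|$.

The best such broadcast therefore reports the size of the deviation and withholds its sign. The proof is in Appendix C. Related extremal properties of this pairing of positive and negative values appear in [10].

## IV. Private Scheme for a Large VPP

### A. Mechanism description

Applying a benchmark signal directly to $S$ need not be private, because $S$ is only approximately Gaussian. We replace each exponential of $S$ by a product whose conditional expectations are known exactly. This device comes from the theory of symmetric statistics [11].

For a function $\psi$ of the outputs in $\mathcal L'\subseteq\mathcal L$, denote its Hoeffding projection of order at most $j$ by

$$\Pi\psi=\sum_{B\subseteq\mathcal L',\,|B|\le j}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\mathbb E[\psi\mid W_{B'}].$$

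**Algorithm 1: Private Prediction Provision**

*Input:* an order $j$, a tolerance $\eta>0$, and real trigonometric polynomials $q_y(z)=\sum_\omega c_{y\omega}e^{\mathrm i\omega z}$ for $y=1,\dots,M$. They have finitely many real frequencies, have a positive lower bound, and sum to one.

For each SR $l$, the VPP sets $\mathcal L'=\mathcal L\setminus\{l\}$ and proceeds as follows.

**Step 1:** Compute

$$Q_y=\sum_\omega c_{y\omega}e^{-\omega^2/2}\prod_{l'\in\mathcal L'}(1+\mathrm i\omega X_{l'}).$$

**Step 2:** Let $\mathcal B$ be the event $|\sum_{l'\in\mathcal L'}X_{l'}^2-1|>\eta$. Put

$$\psi_y=(Q_y-1/M)\mathbf 1_{\mathcal B},\qquad P_y=Q_y-\psi_y+\Pi\psi_y.$$

**Step 3:** Draw a message $y$ with probability $P_y$, independently across SRs, and send it to the consumers of SR $l$.

The broadcast version runs once with $\mathcal L'=\mathcal L$. Appendix E shows that the $P_y$ are probabilities when $\eta$ is small and $L$ is large. In the decentralized version, the message to SR $l$ does not use $W_l$. Its leakage is therefore unchanged if the recipients also know their local output.

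### B. Convergence

The critical leakage scales are

$$\delta_j=\frac{k(k-1)\cdots(k-j+1)}{2L^j}.\tag{5}$$

Both $k$ and $\delta$ may depend on $L$.

**Theorem 1.** Assume A1–A2. Fix $j\ge1$ and $\tau\ge0$, and let $L\to\infty$ with $j\le k=o(L)$.

(a) If $\limsup\delta/\delta_j\le\tau$, then $\limsup G_L^\bullet(k,\delta)\le V_j^\bullet(\tau)$.

(b) Suppose $\delta\ge\kappa^j\tau\delta_j$, and either $\tau>0$ or $k=j$. Then $\liminf G_L^\bullet(k,\delta)\ge V_j^\bullet(\tau)$, and Algorithm 1 approaches this value with suitable inputs.

In particular, for equal variances and $\tau>0$, we have $G_L^\bullet(k,\tau\delta_j)\to V_j^\bullet(\tau)$.

**Corollary 1.** (Staircase) Assume A1–A2, fix $j\ge1$, and let $j\le k=o(L)$. If $\kappa^{j+1}\delta_{j+1}\le\delta=o(\delta_j)$, then

$$G_L^\bullet(k,\delta)\to V_j^\bullet(0).$$

This includes $\delta=(k/L)^\theta$ for fixed $\theta\in(j,j+1)$. It also includes perfect privacy, $\delta=0$, with $k=j$.

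The proofs are in Appendices D and E. Three consequences are worth noting.

1) A leakage of $\kappa k/(2L)$ already permits the complete-information gain in the limit.

2) Between two critical scales, stronger privacy is asymptotically free. The levels do not depend on the laws of the $W_l$.

3) On a single price segment, every scheme with leakage $o(k/L)$ has vanishing gain. With a kink, every level is positive.

### C. Comparison: broadcast vs decentralized

Let $\bar\zeta=\mathbb Ef'(Z)$ be the mean slope. Define

$$B_\pm=\sum_{r:\,\pm\Delta_r>0}|\Delta_r|\,\phi(a_r),\qquad \Gamma=\frac{\pi^4}{180}\Big(B_+^2+\frac74B_+B_-+B_-^2\Big).\tag{6}$$

**Theorem 2.** If $f$ satisfies A2 and is not affine, then

$$\lim_{j\to\infty}j^2V_j^{\rm b}(0)=\frac{\Gamma}{2(u+\bar\zeta)},\qquad \lim_{j\to\infty}j^2V_j^{\rm d}(0)=\frac{\Gamma}{2u}.$$

Under A1–A2, these are also the values of $\lim_{k\to\infty}k^2\lim_{L\to\infty}G_L^\bullet(k,0)$. The decentralized constant exceeds the broadcast constant by the factor $1+\bar\zeta/u$.

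The proof is in Appendices F and G. For one kink, the nearly optimal signals are smoothed versions of the total output modulo a number slightly below $\pi s\sqrt{2/j}$. Such a remainder tells a consumer how the possible outputs are placed around the kink. For several kinks, a slowly varying phase makes their contributions add.

**Remark:** Under a broadcast, all consumers move together and push the price against themselves. Under decentralized provision, different SRs can be given slightly different moduli. Their responses agree near the kinks, where the information is valuable, and nearly cancel elsewhere. This removes $\bar\zeta$ from the denominator.

## V. Illustrative Example

Take equal variances and $f(z)=\zeta\min(z,0)$. At the baseline demand, the price is flat when renewable output exceeds its mean and rises during a shortfall. Here $\bar\zeta=\zeta/2$ and $\Gamma=\pi^3\zeta^2/360$.

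By the bounds on $R$, broadcasting a signal $Y$ in the benchmark yields between $v/(2(u+\zeta))$ and $v/(2u)$, where $v=\mathrm{Var}\,\mathbb E[f(Z)|Y]$. For $Y=Z$ we have $v=\zeta^2(1-1/\pi)/2$. For $Y=|Z|$ we have $v=\zeta^2(1-2/\pi)/4$. Table I follows from the preceding results.

**Table I.** Limiting fraction of the complete-information gain kept by the best broadcast. In the last column, $\zeta/u\to0$ is taken last.

| Leakage | Linear price | Price with one kink |
|---|---|---|
| $\delta\ge\delta_1$ | 1 | 1 |
| $\delta_2\le\delta\ll\delta_1$ | 0 | $\frac{\pi-2}{2\pi-2}\approx0.267$ |
| $\delta_{j+1}\le\delta\ll\delta_j$, $j$ large | 0 | $\sim\frac{\pi^4}{180(\pi-1)j^2}\approx0.253/j^2$ |

In this regime, a message exactly independent of each single subregion's output retains more than a quarter of the gain.

## VI. Conclusion

For a large VPP with independent outputs, privacy constrains predictions through their higher-order precisions. The optimal gain forms a staircase whose lower levels exist only because of price kinks. The deep levels decay as $j^{-2}$, with a larger constant for decentralized provision than for broadcast.

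The results are asymptotic, and no rate in $L$ is proved. For unequal variances, the $j$-th transition is located only within a factor $\kappa^j$. Correlated outputs and consumers who pool their messages remain open.

## Appendix

The positive constants $C,c$ may change between lines. They do not depend on $L$ in Appendices D and E, or on $j$ in Appendices F and G.

### A. Proof of Lemma 1

By (2), the price is $\lambda(d_0)-(s/n)f(S-\bar x)$, and $t-uD^1=\lambda(d_0)-(s/n)\mathbb Ef(S)$. Substituting into $TS$ gives (3).

This functional is continuous and strongly concave on $\prod_iL^2(Y_i)$. It thus has a unique maximizer, characterized by

$$ux_i=\mathbb E[f(S-\bar x)\mid Y_i]-\mathbb Ef(S).$$

These are exactly the conditions (1). ∎

### B. Proof of Proposition 1

Let $f(z)=\zeta z$, so that $R(z,x)=\zeta x^2/2$. For $x\in\mathcal C_1(\tau)$ put $v=\mathbb E[xZ]$. Cauchy–Schwarz gives $v^2\le\tau\,\mathbb Ex^2$ and $v^2\le\mathbb E[\mathbb E[x|Z]^2]$. If $\tau=0$, both values are zero. Otherwise

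$$J^{\rm b}\le\zeta v-\frac{(u+\zeta)v^2}{2\tau},\qquad J^{\rm d}\le\zeta v-\frac{\zeta v^2}2-\frac{uv^2}{2\tau}.$$

Equality holds when $(x,Z)$ is centered Gaussian with squared correlation $\tau$. Maximizing over $v$ gives the formulas.

If $f$ is not affine, it is not a polynomial. By Hahn–Banach in $L^1(\phi)$, there is $b$ with $|b|\le1$ that is orthogonal to all polynomials of degree at most $j$ and has $\mathbb E[b(Z)f(Z)]>0$. Let $Y=\pm1$ with $\mathbb E[Y|Z]=b(Z)$. Then $\epsilon Y\in\mathcal C_j(0)$, and $J^\bullet(\epsilon Y)\ge\epsilon\,\mathbb E[bf]-C\epsilon^2>0$ for small $\epsilon>0$. ∎

### C. Proof of Proposition 2

Let $g$ be convex and Lipschitz, with even part $g^e$. Let $\mathcal E$ be an event with $\mathbb E[Z\mathbf 1_{\mathcal E}]=0$. We claim that

$$-\mathbb E\,(g^e(Z))_-\le\mathbb E[g(Z)\mathbf 1_{\mathcal E}]\le\mathbb E\,(g^e(Z))_+.\tag{C.1}$$

We may assume $0<\mathbb P(\mathcal E)<1$. Choose $a$ with $\mathbb P(|Z|>a)=\mathbb P(\mathcal E)$, and let $\ell$ be the affine function agreeing with $g$ at $\pm a$. Then

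$$(g-\ell)(Z)\,(\mathbf 1_{|Z|>a}-\mathbf 1_{\mathcal E})\ge0,\qquad \mathbb E[\ell(Z)(\mathbf 1_{|Z|>a}-\mathbf 1_{\mathcal E})]=0.$$

Hence $\mathbb E[g\mathbf 1_{\mathcal E}]\le\mathbb E[g^e\mathbf 1_{|Z|>a}]$, which gives the upper bound. Applying it to the complement of $\mathcal E$ gives the lower bound. Changing the sign of $g$ shows that (C.1) also holds for concave $g$.

Now put $g_y(z)=f(z-y)-\mathbb Ef(Z)-uy$. For $x\in\mathcal C_1(0)$,

$$J^{\rm b}(x)=\int_0^\infty\mathbb E[g_y\mathbf 1_{x>y}]\,dy-\int_{-\infty}^0\mathbb E[g_y\mathbf 1_{x<y}]\,dy,$$

and (C.1) bounds each integrand. Let $x^*$ be the root of the strictly decreasing function $y\mapsto g_y^e(Z)$. It attains all these bounds simultaneously. It depends only on $|Z|$ and satisfies $|x^*|\le|g_0^e(Z)|/u$, so it lies in $\mathcal C_1(0)$. ∎

### D. Proof of Theorem 1(a)

Put $\rho=k/L$, so that $\delta_m\asymp\rho^m$ for $m\le j$. Define

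$$e_m(A)=\sum_{B\subseteq A,\,|B|=m}\ \prod_{l\in B}X_l.$$

By A1, $|X_l|\le C/\sqrt L$, each moment of $S$ is bounded, and $S\to Z$ in law. We use two further facts, for $1\le m\le j$ and $|A|\le k$:

$$\mathbb Ee_m(A)^4\le C\rho^{2m},\qquad \max_l\big\|m!\,e_m(\mathcal L\setminus\{l\})-H_m(S)\big\|_1\to0.\tag{D.1}$$

For the first, a term of the fourth power has zero mean unless each of its indices occurs at least twice. At most $Ck^{2m}$ terms remain, each of size $O(L^{-2m})$.

For the second, let $p_a=\sum_{l'\ne l}X_{l'}^a$. As formal series, $\prod_{l'\ne l}(1+\theta X_{l'})=\exp(\theta p_1-\theta^2p_2/2+\cdots)$. Hence $m!\,e_m$ is a polynomial in the $p_a$ that equals $H_m(p_1)$ when $p_2=1$ and $p_3=p_4=\dots=0$. The variables $p_1-S$, $p_2-1$ and $p_a$ for $a\ge3$ tend to zero in all moments, uniformly in $l$.

*Step 1: leakage bounds precision.* Take any private scheme and its equilibrium. Fix $i\in\mathcal I_l$ and a continuous $g$ with $|g|\le1$. For a $k$-subset $A$ of $\mathcal L\setminus\{l\}$, put

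$$v_i=\mathbb Eg(x_i)^2,\qquad d_A=\mathbb E[g(x_i)|W_A]-\mathbb Eg(x_i).$$

We may assume $v_i>0$. Bernstein's bound gives

$$\log\mathbb Ee^{\theta(g(x_i)-\mathbb Eg(x_i))}\le\frac{v_i\theta^2}{2(1-|\theta|)},\qquad|\theta|<1.$$

By the Gibbs variational inequality, the relative entropy of the law of $Y_i$ given $W_A$, with respect to its marginal, is at least $\theta d_A$ minus this bound. Choose $\theta=d_A/(v_i+|d_A|)$ and average over $W_A$ to get

$$\mathbb E\frac{d_A^2}{v_i+|d_A|}\le2\delta.$$

In particular $\mathbb Ed_A^2\le6\delta$. By Cauchy–Schwarz and (D.1),

$$\big(\mathbb E[g(x_i)e_m(A)]\big)^2\le2\delta\,\mathbb E[(v_i+|d_A|)e_m(A)^2]\le2\delta\big(v_i\,\mathbb Ee_m(A)^2+C\sqrt\delta\,\rho^m\big).$$

We now average over $A$, as in the subset argument of [12]. A given $m$-set lies in $A$ with probability $\pi_m=(2+o(1))\delta_m$. The average of $e_m(A)$ is $\pi_me_m(\mathcal L\setminus\{l\})$, and the average of $\mathbb Ee_m(A)^2$ is at most $\pi_m/m!$. Jensen's inequality and (D.1) yield, uniformly in $i$,

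$$\big|\mathbb E[g(x_i)H_m(S)]\big|\le\sqrt{m!\,(\delta/\delta_m)(v_i+o(1))}+o(1).\tag{D.2}$$

*Step 2: passage to the limit.* Let $x$ be the action of an independently and uniformly chosen consumer. Then

$$G=\mathbb E\big[x(f(S)-\mathbb Ef(S))-R(S,\bar x)-ux^2/2\big].$$

Since $G\ge0$ and $R\ge0$, both $x$ and $\bar x$ are bounded in $L^2$. Every subsequence therefore has a further subsequence along which $(S,x,\bar x)$ converges in law, say to $(Z,x_\infty,\bar x_\infty)$.

Average (D.2) over $i$, and note that $\delta/\delta_m\to0$ for $m<j$. In the limit, $\mathbb E[g(x_\infty)H_m(Z)]=0$ for $1\le m<j$, and

$$\big(\mathbb E[g(x_\infty)H_j(Z)]\big)^2\le j!\,\tau\,\mathbb Eg(x_\infty)^2.$$

Bounded continuous functions are dense in $L^2$ of the law of $x_\infty$, so $x_\infty\in\mathcal C_j(\tau)$.

The first term of $G$ converges by uniform integrability, and Fatou's lemma applies to the other two. Thus

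$$\limsup G\le\mathbb E\big[x_\infty\tilde f(Z)-R(Z,\bar x_\infty)-ux_\infty^2/2\big].$$

For a broadcast, $x=\bar x$, and the right side is $J^{\rm b}(x_\infty)$. In general, $\mathbb E[(x-\bar x)g(S)]=0$ passes to the limit and gives $\mathbb E[\bar x_\infty|Z]=\mathbb E[x_\infty|Z]$. By convexity of $R$, the right side is then at most $J^{\rm d}(x_\infty)$. ∎

### E. Proofs of Theorem 1(b) and Corollary 1

*Step 1: choice of the input.* Take $x\in\mathcal C_j(\tau)$. Each modification below changes $J^\bullet$ by an arbitrarily small amount.

Both objectives are continuous in $L^2$, and applying a function to a signal cannot increase its precisions. We may thus assume $x=\xi_Y$, where $Y\in\{1,\dots,M\}$ satisfies the same constraints and each value has positive probability. Put

$$q_y(z)=\mathbb P(Y=y|Z=z),\qquad \hat q_y(m)=\mathbb E[q_y(Z)H_m(Z)].$$

Then $m!\,\tau_m(Y)=\sum_y\hat q_y(m)^2/\hat q_y(0)$. For fixed $(\xi_y)$, the objectives are continuous in $(q_y)$ with respect to $L^2(\phi)$.

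Replace $q_y$ by $(1-\epsilon)q_y+\epsilon\hat q_y(0)$. This gives a positive lower bound and $\tau_j(Y)\le(1-\epsilon)^2\tau$. Next, extend each $q_y$ periodically from a long interval and take a Fejér mean. This approximates it in $L^2(\phi)$ by a trigonometric polynomial, preserving the lower bound and the sum.

It remains to restore the moments. By Fourier uniqueness, the functionals $b\mapsto\mathbb E[bH_m]$, $0\le m\le j$, are linearly independent on real trigonometric polynomials. Fix a dual family $b_0,\dots,b_j$. Adding a small combination of these restores $\hat q_y(0),\dots,\hat q_y(j)$ exactly. The corrections sum to zero over $y$ and leave a positive lower bound.

*Step 2: the algorithm is well defined.* Since $\mathbb E[e^{\mathrm i\omega Z}H_m(Z)]=(\mathrm i\omega)^me^{-\omega^2/2}$,

$$Q_y=\sum_m\hat q_y(m)\,e_m(\mathcal L'),\qquad|\hat q_y(m)|\le C^{m+1}.\tag{E.1}$$

Hence the $Q_y$ are real and sum to one, and the same is true of the $P_y$.

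Put $p_2=\sum_{l\in\mathcal L'}X_l^2$, which is bounded. Expanding $\log(1+\mathrm i\omega X_l)$ gives

$$|Q_y-q_y(S)|\le C\big(|p_2-1|+L^{-1/2}\big).\tag{E.2}$$

Given $W_A$ with $|A|\le k$, the mean of $p_2$ is $1+O(\rho)$. For fixed $\eta$ and large $L$, Hoeffding's inequality gives $\mathbb P(\mathcal B|W_A)\le2e^{-cL}$. It follows that

$$\|\mathbb E[\psi_y|W_A]\|_\infty+\|\Pi\psi_y\|_\infty\le CL^je^{-cL}.\tag{E.3}$$

Thus $P_y=1/M+o(1)$ on $\mathcal B$, and $P_y=q_y(S)+O(\eta)+o(1)$ off $\mathcal B$. Both are positive for small $\eta$ and large $L$.

*Step 3: leakage.* For $|A|\le j$ we have $\mathbb E[\Pi\psi_y|W_A]=\mathbb E[\psi_y|W_A]$. In particular $\mathbb EP_y=\hat q_y(0)$. If $\tau=0$ and $k=j$, then (E.1) gives $\mathbb E[P_y|W_A]=\hat q_y(0)$, so the leakage is exactly zero.

Now let $\tau>0$, $A\subseteq\mathcal L'$ and $|A|\le k$. Write $\mathbb E[P_y|W_A]=\hat q_y(0)(1+d_y)$, where

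$$d_y=d_y'+d_y'',\qquad d_y'=\frac{\hat q_y(j)}{\hat q_y(0)}\,e_j(A).$$

The $e_m(A)$ are orthogonal, and $\mathbb Ee_m(A)^2\le\binom km(\kappa/L)^m$. So (E.1) and (E.3) give $\|d_y''\|_2^2=O(\rho^{j+1})$. Together with (D.1), this yields

$$\mathbb E[d_y^2\min(|d_y|,1)]\le2\|d_y'\|_4^2\|d_y\|_2+2\|d_y''\|_2^2=o(\rho^j).$$

For $d\ge-1$ we have $(1+d)\log(1+d)-d\le\frac12d^2(1+\min(|d|,1))$. Uniformly in $A$, the leakage is therefore at most

$$\frac12\sum_y\hat q_y(0)\,\mathbb E(d_y')^2+o(\rho^j)\le\big(\kappa^j(1-\epsilon)^2\tau+o(1)\big)\delta_j.$$

This is below $\delta$ for large $L$.

*Step 4: gain.* By Lemma 1, the equilibrium gain is at least the gain of the policy that answers message $y$ with $\xi_y$. For a broadcast, (E.2) and the central limit theorem show that this policy gains $J^{\rm b}(x)+O(\eta)+o(1)$.

In the decentralized version, the $L$ messages are independent given $W$. Hence $\bar x$ is within $O(\eta)+o(1)$ of $\sum_y\xi_yq_y(S)$ in $L^2$, and the policy gains $J^{\rm d}(x)+O(\eta)+o(1)$. Let $\eta\to0$ and take the supremum over $x$. This proves (b).

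For Corollary 1, part (a) with $\tau=0$ gives the upper bound. Where $k=j$, part (b) with $\tau=0$ gives the lower bound. Where $k>j$, apply (b) with order $j+1$ and $\tau=1$, and use $V_{j+1}^\bullet(1)=V_j^\bullet(0)$. ∎

### F. Two Lemmas from Approximation Theory

Put $\Omega=\sqrt{2j}$. Write $b\perp\mathcal P_j$ if $\mathbb E[b(Z)Z^m]=0$ for $0\le m\le j$. The first lemma is a form of the classical range estimates for Gaussian-weighted polynomials [13]. The second is the second-derivative case of Hörmander's inequality [14]. We include proofs to fix the constants.

**Lemma 2.** (a) If $|b|\le1$ and $b\perp\mathcal P_j$, then for $-1\le v\le1$,

$$\big|\mathbb E[b(Z)e^{\mathrm i\Omega vZ}]\big|\le|v|\,(v^2e^{1-v^2})^{j/2}.$$

(b) For each $\epsilon>0$ there is $c>0$ with the following property. For real $\omega$ with $|\omega|\ge(1+\epsilon)\Omega$, some $b\perp\mathcal P_j$ satisfies $\|b-e^{\mathrm i\omega z}\|_\infty\le e^{-cj}$.

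*Proof.* (a) The expectation is an entire function of $v$ with a zero of order at least $j+1$ at the origin. On $|v|=1$ its modulus is at most $e^{j(\mathrm{Im}\,v)^2}=|e^{j(1-v^2)/2}|$. Divide by $v^{j+1}e^{j(1-v^2)/2}$ and apply the maximum principle.

(b) Let $P$ have degree at most $j$, with $\mathbb E|P(Z)|\le1$. Then $\mathbb E[P(Z)e^{\mathrm i\omega Z}]=P^*(\omega)e^{-\omega^2/2}$ for a polynomial $P^*$ of degree at most $j$. For real $\omega$, this has modulus at most one. The function

$$v^jP^*\big(\Omega(v+v^{-1})/2\big)\,e^{-j(1+v^2)/2}$$

is thus analytic in the unit disc and bounded by one on its boundary. Evaluating it at $v=\pm e^{-a}$ gives, for $\omega=\pm\Omega\cosh a$,

$$\big|\mathbb E[P(Z)e^{\mathrm i\omega Z}]\big|\le\exp\big(j(a-\tfrac12\sinh2a)\big)\le e^{-cj}.$$

By Hahn–Banach, this functional of $P$ is represented by a function of supremum norm at most $e^{-cj}$. Subtract that function from $e^{\mathrm i\omega z}$. ∎

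**Lemma 3.** Let $\Phi$ be a bounded real function whose Fourier transform vanishes on $(-2\pi,2\pi)$. If $-p\le\Phi''\le1-p$ with $p\in[0,1]$, then

$$\Phi\le T(p):=p(1-p^2)/24.$$

*Proof.* If $p\in\{0,1\}$, then $\Phi$ is bounded and convex or concave. It is therefore constant, and the spectral gap makes it zero.

Let $0<p<1$. Take a smooth $\chi$ equal to $0$ below $2\pi-\epsilon$ and to $1$ above $2\pi-\epsilon/2$. Convolving $\Phi''$ with $\pi^{-1}\int\chi(\omega)e^{\mathrm i\omega(x+\mathrm iy)}d\omega$ gives an analytic function $F$ on $y>0$. By the spectral gap, $F$ does not depend on $\epsilon$, and $\mathrm{Re}\,F$ is the Poisson integral of $\Phi''$. The $L^1$ norm of the kernel gives $F=O(e^{-(2\pi-2\epsilon)y})$ for $y\ge1$.

The function

$$\Psi(v)=2\sum_{m\ge1}(-1)^m\frac{\sin\pi mp}{\pi m}\,v^m$$

maps the unit disc conformally onto the strip $-p<\mathrm{Re}<1-p$. Indeed, $p+\mathrm{Re}\,\Psi$ is the harmonic measure of the arc of length $2\pi p$ centered at $-1$. On a disc $|v|\le a$, its real part is smallest at $v=a$.

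By Phragmén–Lindelöf, and letting $\epsilon\to0$, we get $|\Psi^{-1}(F(x+\mathrm iy))|\le e^{-2\pi y}$. Hence $\mathrm{Re}\,F(x+\mathrm iy)\ge\Psi(e^{-2\pi y})$.

The Poisson integral of $\Phi$ also decays exponentially, and its second derivative in $y$ is $-\mathrm{Re}\,F$. Therefore

$$\Phi(x)=-\int_0^\infty y\,\mathrm{Re}\,F(x+\mathrm iy)\,dy\le\sum_{m\ge1}\frac{(-1)^{m+1}\sin\pi mp}{2\pi^3m^3}=T(p).\qquad∎$$

### G. Proof of Theorem 2

Put $h=2\pi/\Omega=\pi\sqrt{2/j}$. Let $\gamma$ be the 1-periodic function equal to $\frac1{24}-\frac12(y-\frac12)^2$ on $[0,1]$, and set

$$\Xi(y)=B_+\gamma(y)-B_-\gamma(y+\tfrac12).$$

This function has mean zero. Direct integration gives, for $m\ne0$ and $p\in[0,1]$,

$$\hat\Xi(m)=-\frac{B_+-(-1)^mB_-}{4\pi^2m^2},\qquad\int_{|y-1/2|\le p/2}\Xi=B_+T(p)+B_-T(1-p).\tag{G.1}$$

By Parseval's identity, $\|\Xi\|_2^2=(B_+^2+\frac74B_+B_-+B_-^2)/720$. Hence $h^4\|\Xi\|_2^2=\Gamma/j^2$.

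*Step 1: one kink.* Let $Y$ satisfy $\tau_1(Y)=\dots=\tau_j(Y)=0$. Take an event $\mathcal E\in\sigma(Y)$ of probability $p$, and put $b(z)=\mathbb P(\mathcal E|Z=z)-p$. Then $b\perp\mathcal P_j$. For a kink $a$, define

$$g(x)=b(a+hx)\,\phi(a+hx),\qquad\Phi(x)=\int(y-x)_+\,g(y)\,dy.$$

Thus $\Phi(0)=h^{-2}\mathbb E[b(Z)(Z-a)_+]$. We claim that, uniformly in $Y$ and $\mathcal E$,

$$|\Phi(0)|\le Cp+Ce^{-cj},\qquad\Phi(0)\le\phi(a)T(p)+o(1).\tag{G.2}$$

By Lemma 2(a), $|\hat g(\omega)|\le C\omega^2e^{-cj}$ on each compact subset of $(-2\pi,2\pi)$. Since $\int g=\int xg=0$, the function $\Phi$ is integrable and $\hat\Phi=-\hat g/\omega^2$.

Fix a smooth even cutoff $\chi$ that is supported in $[-1,1]$ and equals one near zero. Define $K$ by $\hat K=-(1-\chi)/\omega^2$. Then $|K(x)|\le C/(1+x^2)$, and

$$\Phi(0)=(K*g)(0)+O(e^{-cj}).$$

For the first bound in (G.2), consider

$$N(x)=\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x-\pi)^2}.$$

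It is integrable, satisfies $|K|\le CN$, and has Fourier transform supported in $[-1,1]$. Hence $\int Ng=O(e^{-cj})$. Since $|g|\le g+2p$, the bound follows.

For the second bound, take any sequence of signals and events with $j\to\infty$. Along a subsequence, $p\to p_0$ and $g\to\phi(a)g_0$ weak-\* in $L^\infty$. The limit satisfies $-p_0\le g_0\le1-p_0$, and its Fourier transform vanishes on $(-2\pi,2\pi)$. Thus $K*g_0$ is bounded, has the same spectral gap, and has second derivative $g_0$. Lemma 3 gives

$$\Phi(0)\to\phi(a)(K*g_0)(0)\le\phi(a)T(p_0).$$

This proves (G.2).

*Step 2: the law of the expected price.* Put $\Lambda=h^{-2}\mathbb E[\tilde f(Z)|Y]$. The affine part of $f$ does not contribute to $\Lambda$.

Apply the first bound in (G.2) to the events $\{\pm\Lambda>C_0\}$, with $C_0$ a large constant. This gives $\mathbb E(|\Lambda|-C_0)_+\le Ce^{-cj}$. Since $\|\Lambda\|_3\le Cj$, Cauchy–Schwarz gives $\mathbb E(|\Lambda|-C_0)_+^2\to0$. So $\Lambda^2$ is uniformly integrable along any sequence with $j\to\infty$.

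Apply the second bound to $\mathcal E$ at kinks with $\Delta_r>0$, and to its complement at the others. We obtain

$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le B_+T(p)+B_-T(1-p)+o(1).$$

Taking $\mathcal E=\{\Lambda>v\}$ and using (G.1),

$$\mathbb E(\Lambda-v)_+\le\int_0^1(\Xi-v)_+\,dy+o(1)\qquad\text{for every }v.$$

Both $\Lambda$ and $\Xi$ have mean zero. Hence every limit in law $\Lambda_\infty$ is dominated by $\Xi$ in convex order, and $\|\Lambda_\infty\|_2\le\|\Xi\|_2$.

*Step 3: upper bounds.* For each $j$ take $x=h^2\xi\in\mathcal C_j(0)$ with $J^\bullet(x)\ge0$, and use $Y=x$ above. Since $R\ge0$,

$$h^{-4}J^\bullet(x)\le\mathbb E[\xi\Lambda]-\tfrac u2\mathbb E\xi^2.$$

So $\xi$ is bounded in $L^2$, and $\xi\Lambda$ is uniformly integrable. Pass to a subsequence along which $(Z,\xi,\Lambda)\to(Z,\xi_\infty,\Lambda_\infty)$ in law. Then

$$\limsup h^{-4}J^{\rm d}(x)\le\|\xi_\infty\|_2\|\Xi\|_2-\tfrac u2\|\xi_\infty\|_2^2\le\frac{\|\Xi\|_2^2}{2u}.$$

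For a broadcast we keep the term $R$. Every bounded continuous function of $\xi_\infty$ is orthogonal to all $H_m(Z)$ with $m\ge1$. By completeness of the Hermite system, $\xi_\infty$ is independent of $Z$.

Since $Z$ is almost surely not a kink, $h^{-4}R(Z,h^2\xi)\to f'(Z)\xi_\infty^2/2$ in law. Fatou's lemma subtracts a further $\bar\zeta\|\xi_\infty\|_2^2/2$. This yields

$$\limsup h^{-4}J^{\rm b}(x)\le\frac{\|\Xi\|_2^2}{2(u+\bar\zeta)}.$$

*Step 4: the remainder signal.* Fix $\epsilon\in(0,1)$, an integer $M\ge2$, and $\nu\in(1,1+\epsilon)$. Choose a phase $\theta_\nu(z)=\nu z/h+\psi(z)$ such that, modulo one,

$$\theta_\nu(a_r)=0\ \text{ if }\Delta_r>0,\qquad\theta_\nu(a_r)=\tfrac12\ \text{ if }\Delta_r<0.$$

Here $\psi$ is a combination, with coefficients in $[0,1)$, of fixed smooth bump functions of a common period, one for each kink. Each of its derivatives is thus bounded uniformly in $j$.

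For $0<|m|<M$, truncate the Fourier series of $e^{2\pi\mathrm im\psi}$ at frequency $j^{1/4}$. The error is $O(j^{-2})$. All remaining frequencies of $e^{2\pi\mathrm im\theta_\nu}$ have modulus at least $\nu\Omega-j^{1/4}$. Lemma 2(b) therefore gives functions $\mu_m\perp\mathcal P_j$, with $\mu_{-m}=\overline{\mu_m}$, such that

$$\mu_m=e^{2\pi\mathrm im\theta_\nu}+O(j^{-2})\quad\text{uniformly}.$$

Put $w_m=(1-\epsilon)(1-|m|/M)$. Given $Z=z$, draw $Y\in[0,1)$ with density

$$1+\sum_{0<|m|<M}w_m\,e^{-2\pi\mathrm imy}\mu_m(z).$$

By positivity of the Fejér kernel, this is at least $\epsilon-O(j^{-2})$. Since $\mu_m\perp\mathcal P_j$, the signal $Y$ is uniform and its first $j$ precisions vanish.

The function $f\phi\,e^{2\pi\mathrm im\psi}$ is continuous and piecewise smooth. Its derivative jumps by $\Delta_r\phi(a_r)e^{2\pi\mathrm im\psi(a_r)}$ at $a_r$. Three integrations by parts give the first estimate below, and one gives the second:

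$$\mathbb E[f(Z)\mu_m(Z)]=h^2\nu^{-2}\hat\Xi(m)+O(h^3),\qquad\mathbb E[f'(Z)\mu_m(Z)]=O(h).$$

With $\Xi_M(y)=\sum_{0<|m|<M}w_m\hat\Xi(m)e^{2\pi\mathrm imy}$, it follows that

$$\mathbb E[\tilde f(Z)|Y]=h^2\nu^{-2}\Xi_M(Y)+O(h^3),\qquad\mathbb E[f'(Z)|Y]=\bar\zeta+O(h).\tag{G.3}$$

*Step 5: lower bounds.* For a broadcast, take $x=h^2\Xi_M(Y)/(u+\bar\zeta)$. Then $R(Z,x)=f'(Z)x^2/2$ unless $Z$ is within $O(h^2)$ of a kink, and that event contributes $O(h^6)$. By (G.3),

$$h^{-4}J^{\rm b}(x)\to\big(\nu^{-2}-\tfrac12\big)\frac{\|\Xi_M\|_2^2}{u+\bar\zeta}.$$

For decentralized provision, first draw $\nu$, independently of $Z$, uniformly from $M'$ fixed numbers in $(1,1+\epsilon)$ with irrational pairwise ratios. Then draw $Y$ as in Step 4 and take $x=h^2\Xi_M(Y)/u$. This lies in $\mathcal C_j(0)$, and

$$\mathbb E[x|Z]=\frac{h^2}{M'u}\sum_\nu\sum_{0<|m|<M}w_m^2\,\hat\Xi(m)\,e^{2\pi\mathrm im\theta_\nu(Z)}+o(h^2).$$

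The numbers $m\nu$ are distinct. One integration by parts shows that these exponentials are asymptotically orthonormal in $L^2(\phi)$. Hence $\mathbb ER(Z,\mathbb E[x|Z])\le h^4(C/M'+o(1))$, with $C$ independent of $M'$. By (G.3),

$$\liminf h^{-4}J^{\rm d}(x)\ge\big((1+\epsilon)^{-2}-\tfrac12\big)\frac{\|\Xi_M\|_2^2}u-\frac C{M'}.$$

Let $M'\to\infty$, $M\to\infty$ and $\epsilon\to0$. Since $\Xi_M\to\Xi$ in $L^2$, both lower bounds match Step 3. The identity $h^4\|\Xi\|_2^2=\Gamma/j^2$ gives the two limits, and Corollary 1 gives the statement about $G_L^\bullet(k,0)$. ∎
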